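# Exact Rational Weight Formulas Are Inefficient for High Degree Monomial Perceptrons with Two or More Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the weights of an efficient perceptron can be written down directly. The network has $N$ inputs and one hidden layer with activation $net^P$, and it must exactly realize a polynomial with $L$ coefficients. Each hidden unit is counted as $N+1$ weights. For $P\ge5$, it is known that $L+N$ complex weights suffice for a general polynomial. We show that for $N\ge2$ and $P\ge100N$, every formula that is rational in the coefficients needs more than $(1+\frac1{40N})L$ weights. For $N\ge3$ and $P\ge100N$, more than $(1+\frac1{120N})L$ weights are needed by every algebraic rule that singles out one unordered set of hidden units. Both bounds hold even if the formula has to work only along one very general line of polynomials. In these ranges the Waring rank over $\mathbb C(t)$ therefore exceeds the generic rank by a factor bounded away from one as the degree grows.

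## I. Introduction

Gopalakrishnan, Jiang, Chen and Manry [1] mapped cubic polynomials onto a perceptron by solving the weight equations one after another. They observed that the efficiency of this direct mapping does not carry over to higher degrees, and they traced the failure to Clebsch's quartic. By the Alexander–Hirschowitz theorem [2], that obstruction disappears from degree five on. Efficient weights thus exist, and the question is whether a direct mapping can produce them. We prove that it cannot when the degree is large compared with the number of inputs.

The closest earlier result is due to Galuppi and Mella [3]. They proved that a general form has a unique shortest decomposition into powers only for binary forms of odd degree, ternary quintics and quaternary cubics. This settles the question when the number of weights is exactly $L$. With surplus units the decompositions form a family of positive dimension, and non-uniqueness no longer prevents a formula from selecting one. Constructions with surplus units are given in [4,5]. Bounds on maximum rank [6] and on pattern storage [7] concern only the existence of weights. To our knowledge, no lower bound for formulas that exceeds the parameter count by a constant factor was known for $N\ge2$.

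Our proof uses first order deformations to bound degrees on a curve, an idea due to Clemens [8] and Ein [9]. It also compares the left and right kernels of a system matrix, as in linear system theory [10].

Section II states the bounds. Section III proves them for rational formulas, and Section IV for rules that may solve for the units as an unordered set. Examples are given in Section V. All results concern exact realization, and they do not restrict iterative or approximate training.

## II. Bounds on Pattern Storage

A Gabor polynomial of degree $P$ in $N$ inputs has $L=\binom{N+P}{N}$ coefficients. It stores $L$ patterns at inputs in general position, and the desired outputs are then linear coordinates for the polynomial. We realize it by the network

$$f(\mathbf x)=\sum_{j=1}^{N_h}p_j,\qquad p_j=a_j\ell_j^P,\qquad \ell_j=\theta_j+\mathbf w_j^T\mathbf x. \tag{1}$$

We call $p_j$ a *unit*. A scale factor can be moved between $a_j$ and $\ell_j$, so we count

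$$N_w=(N+1)N_h$$

weights. Unlike [1], we charge every unit in full, even if some of its weights are fixed. Our bounds are therefore bounds on the number of hidden units. Weights may be complex, so the lower bounds also cover real weights.

Counting parameters gives $N_w\ge L$. The following known result shows that this is essentially attained.

**Lemma 1** (Alexander and Hirschowitz [2]). If $P\ge5$, a general complex polynomial has the form (1) with $N_h=\lceil L/(N+1)\rceil$.

A *mapping rule* is an identity (1) in which the coefficients of $f$ are indeterminates and the weights are algebraic functions of them. Let $K$ be the field of rational functions of these indeterminates.

- The rule has *degree* $s$ if the coefficients of the units generate an extension of $K$ of degree $s$. It is *rational* if $s=1$.
- The rule is *symmetric* if the Galois group of $\overline K/K$ permutes the list of units.

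A symmetric rule singles out one unordered set of units, although each unit may be an algebraic function of high degree. Methods that find a finite set of points by linear algebra and then use all of those points, such as [11,12], give symmetric rules whenever they succeed on a general polynomial.

We prove the bounds for a single line of polynomials. A *very general pencil* is $f_0+tf_1$, where the $2L$ complex coefficients of $f_0$ and $f_1$ are algebraically independent over $\mathbb Q$. Put $F=\mathbb C(t)$. A *decomposition* of the pencil is an identity (1) for $f_0+tf_1$ with weights in $\overline F$. Its degree and symmetry are defined as above, with $F$ in place of $K$.

**Theorem 1.** Let $N\ge2$ and $P\ge100N$. Every decomposition of a very general pencil of degree $s\le L/(80N)$ satisfies

$$N_w>\Big(1+\frac1{40N}\Big)L.$$

In particular, this holds for every decomposition with weights in $\mathbb C(t)$.

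**Theorem 2.** Let $N\ge3$ and $P\ge100N$. Every symmetric decomposition of a very general pencil satisfies

$$N_w>\Big(1+\frac1{120N}\Big)L.$$

**Corollary.** Under the same hypotheses, both bounds hold for mapping rules.

*Proof.* A rule, together with the equations expressing its degree or symmetry, involves only finitely many complex constants. Choose $f_0,f_1$ with coefficients algebraically independent over the field generated by these constants, and substitute $f=f_0+tf_1$. This substitution is an embedding of fields, and it extends to their algebraic closures. It preserves symmetry and does not increase the degree. ∎

## III. Rational Mapping of High Degree Polynomials

Write $n=N+1$ and $r=N_h$. Let $W$ be the $n$-dimensional space of affine functions of $\mathbf x$, and let $V$ be the $L$-dimensional space of polynomials of degree at most $P$. We identify $\varphi\in V^*$ with the form $\varphi(\ell)=\langle\varphi,\ell^P\rangle$ on $W$. Then

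$$P\langle\varphi,\ell^{P-1}u\rangle=\nabla\varphi(\ell)\cdot u\qquad(u\in W). \tag{2}$$

The plan is as follows. A moving unit has many poles, and these must cancel in (1). If there are few surplus weights, cancellation forces many forms of low degree in $t$ to have vanishing gradient at those poles. Forms divisible by a high power of a fixed linear form cannot do this. Since the units may have unrelated degrees in $t$, we prove an inequality for each initial segment of the units and then sum by parts.

### A. Derivatives of a Hidden Unit

Fix a decomposition and delete its zero units. We may assume that every unit has a pole. Indeed, choose $c\in\mathbb Q$ such that no unit vanishes over $t=c$, and multiply the decomposition by $\tilde t=1/(t-c)$. The new pencil $f_1+\tilde t(f_0+cf_1)$ is very general, and every unit now has a pole over $\tilde t=\infty$. Degree and symmetry are unchanged.

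Let $v_1,\dots,v_L$ be the monomial basis of $V$. By algebraic independence, there are derivations $\partial_1,\dots,\partial_L$ of the field $\mathbb C$ with $\partial_\nu f_0=v_\nu$ and $\partial_\nu f_1=0$. Extend them to $F$ by $\partial_\nu t=0$. They extend uniquely to $\overline F$, preserve every finite extension of $F$, and commute with the Galois group. Differentiating (1) gives

$$\sum_j\partial_\nu p_j=v_\nu. \tag{3}$$

We write $\partial_t$ for $d/dt$.

Let $B$ be the smooth projective curve of a finite extension $F'$ of $F$, and let $\mathcal O$ be its structure sheaf. **All degrees on $B$ are divided by $[F':F]$**, so that they do not change under pullback. We describe a vector bundle on $B$ by its local lattices in an $F'$-vector space.

Let $p$ be a unit with coefficients in $F'$. Let $D$ be its pole divisor and $m=\deg D>0$. At a point $b\in B$ write $p=a\ell^P$, where $\ell$ is regular and nonzero at $b$. These vectors $\ell$ generate a line bundle $H^{-1}\subset W\otimes\mathcal O$. Put $h=\deg H\ge0$.

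Let $y$ be a local parameter at $b$. In the $n$-dimensional space $\mathbb E(p)=\ell^{P-1}W\otimes F'$ define

$$\mathcal T^0_b=a\ell^{P-1}W\otimes\mathcal O_b,\qquad
\mathcal R_b=\begin{cases}\mathcal O_b\,p,&\operatorname{ord}_ba=0,\\ y^{-1}\mathcal O_b\,p,&\operatorname{ord}_ba\ne0,\end{cases}$$

and put

$$\mathcal T=\mathcal T^0+\mathcal R,\qquad \mathcal S=\mathcal T^0(-D).$$

**Lemma 2.**

(a) We have $h\le m/P$, $\mathcal S\cong H(-D)^{\oplus n}$ and $\mathcal S\subset V\otimes\mathcal O$. Moreover, $\mathcal R$ is a line subbundle of $\mathcal T$, with $\deg\mathcal R\le2m$ and $\deg(\mathcal T/\mathcal R)=nh$.

(b) If $b$ lies over $t=c\ne\infty$ with ramification index $e$, then

$$\partial_\nu p+(\partial_\nu c)\,\partial_tp\in\mathcal T_b,\qquad y^{e-1}\partial_tp\in\mathcal T_b.$$

If $b$ lies over $\infty$, then $\partial_\nu p\in\mathcal T_b$.

*Proof.* (a) The unit $p$ is a rational section of $H^{-P}$, so its zero divisor has degree $m-Ph\ge0$. This gives $h\le m/P$ and $\deg\mathcal R\le2m$. It also gives $\mathcal T^0\cong H^{\oplus n}$. Twisting by $-D$ removes the poles of $a$, so $\mathcal S\subset V\otimes\mathcal O$. The section $p$ vanishes nowhere in $\mathcal T^0$, and $\mathcal T/\mathcal R\cong\mathcal T^0/\mathcal Op$ has degree $nh$.

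(b) Complete at $b$ and take $y^e=t-c$. The derivation $\xi=\partial_\nu+(\partial_\nu c)\partial_t$ kills $t-c$. By uniqueness of extension, it acts on $F'\subset\mathbb C((y))$ by applying $\partial_\nu$ to each coefficient. Hence $\xi a/a$ and $\xi\ell$ are regular, and

$$\xi p=(\xi a/a)\,p+Pa\ell^{P-1}\xi\ell\in\mathcal T^0_b.$$

The same formula with $d/dy$ in place of $\xi$ shows that $dp/dy\in\mathcal T_b$. This is because $a^{-1}da/dy$ has at most a simple pole, and has none if $\operatorname{ord}_ba=0$. Now use $dp/dy=ey^{e-1}\partial_tp$. Over $\infty$ take $y^e=1/t$ and $\xi=\partial_\nu$. ∎

### B. An Inequality for Initial Segments

Divide the units into groups $1,\dots,Q$, where group $i$ has $\delta_i$ units with a common pole degree $m_i$. Attach to the groups real numbers

$$0<\mu_1\le\dots\le\mu_Q,\qquad \mu_i\ge m_i.$$

The groups and these numbers will be chosen separately for each theorem. We use two forms of summation by parts.

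**(S1)** If $\sum_{i=k}^qc_i\le\sum_{i=k}^qc_i'$ for every $k\le q$, then $\sum_{i\le q}c_i\mu_i\le\sum_{i\le q}c_i'\mu_i$.

**(S2)** If $\sum_{i\le q}c_i\mu_i\le0$ for every $q\le Q$, then $\sum_{i\le Q}c_i\le0$.

For (S2), multiply the $q$-th inequality by $1/\mu_q-1/\mu_{q+1}$, with $1/\mu_{Q+1}=0$, and add.

Let $G_i$ be the endomorphism of $V\otimes\overline F$ that sends $v_\nu$ to the sum of $\partial_\nu p_j$ over group $i$. Define

$$\kappa_i=\dim\ker(I-G_1-\dots-G_i),\qquad d_i=n\delta_i-(\kappa_i-\kappa_{i-1}).$$

We have $\kappa_0=0$, and $\kappa_Q=L$ by (3). Hence

$$\sum_{i\le Q}d_i=nr-L. \tag{4}$$

Thus the $d_i$ distribute the surplus weights among the groups.

Fix $q\le Q$ and a curve $B$ with function field $F'$. Suppose that for each $i\le q$ we are given a factorization $G_i=E_iA_i$ over $F'$ through a space $\mathbb E_i$ of dimension $n\delta_i$. Suppose also that we are given bundles $\mathcal S_i\subset\mathcal T_i$ of full rank in $\mathbb E_i$, and a subbundle $\mathcal R_i\subset\mathcal T_i$, such that:

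1. $E_i\mathcal S_i\subset V\otimes\mathcal O$.
2. $\mathcal S_i$ is a direct sum of line bundles of degree at least $-\mu_i$.
3. $\mathcal R_i$ is a direct sum of line bundles of degree at most $2\mu_i$.

Let $\mathbb E,\mathcal S,\mathcal T,\mathcal R$ denote the direct sums over $i\le q$. Let $A:V\otimes F'\to\mathbb E$ and $E:\mathbb E\to V\otimes F'$ be the combined maps. Put

$$\mathcal T'=\mathcal T+A(V\otimes\mathcal O),\qquad \tau=\deg\mathcal T'-\deg\mathcal T.$$

Finally, let $\mathcal K\subset V^*\otimes\mathcal O$ be the sheaf of covectors $\varphi$ such that

$$\varphi=\varphi EA,\qquad \varphi E(\mathcal T)\subset\mathcal O,\qquad \varphi E(\mathcal R)=0.$$

**Lemma 3.** Under these assumptions,

$$0\le-\deg\mathcal K\le3\sum_{i\le q}d_i\mu_i+\deg(\mathcal T/\mathcal R)+\tau.$$

*Proof.* The first inequality holds because $\mathcal K$ is a subsheaf of a trivial bundle.

For the second, consider $\Pi=I-AE$ on $\mathbb E$. By condition 1 it maps $\mathcal S$ into $\mathcal T'$. The matrices $I-AE$ and $I-EA$ have kernels of equal dimension. So the principal submatrix of $\Pi$ on the first $k$ groups has nullity $\kappa_k$. A left or right null vector of $\Pi$ that is supported on those groups is a null vector of this submatrix.

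It follows that the projection of either kernel of $\Pi$ to the groups $k+1,\dots,q$ has rank at least $\kappa_q-\kappa_k$. Equivalently, this projection has corank at most

$$d_{k+1}+\dots+d_q. \tag{5}$$

*The image.* Filter $\Pi\mathcal S$ by the images of $\mathcal S_1\oplus\dots\oplus\mathcal S_i$. The $i$-th graded piece is a quotient of $\mathcal S_i$, say of rank $c_i$. By condition 2 its degree is at least $-c_i\mu_i$. The sum $c_{k+1}+\dots+c_q$ is the corank of the projection of the right kernel to the groups after $k$. Thus (5) and (S1) give

$$\deg\Pi\mathcal S\ge-\sum_{i\le q}d_i\mu_i. \tag{6}$$

Let $\mathcal G\subset(\mathcal T')^*$ be the left kernel of $\Pi$. The saturation of $\Pi\mathcal S$ in $\mathcal T'$ is the annihilator of $\mathcal G$. Therefore

$$\deg\Pi\mathcal S\le\deg\mathcal T'+\deg\mathcal G. \tag{7}$$

*The left kernel.* The maps $\omega\mapsto\omega A$ and $\varphi\mapsto\varphi E$ are mutually inverse. They identify $\mathcal G$ with the sheaf of regular covectors $\varphi$ satisfying $\varphi=\varphi EA$ and $\varphi E(\mathcal T)\subset\mathcal O$. Restriction to $\mathcal R$ therefore gives an exact sequence

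$$0\to\mathcal K\to\mathcal G\to\mathcal I\to0,\qquad \mathcal I\subset\mathcal R^*.$$

Filter $\mathcal I$ by the subsheaves supported on the first $i$ groups. The $i$-th graded piece is a subsheaf of $\mathcal R_i^*$, say of corank $c_i'$. Its annihilator in $\mathcal R_i$ has rank $c_i'$, and has degree at most $2c_i'\mu_i$ by condition 3. So the piece has degree at most $-\deg\mathcal R_i+2c_i'\mu_i$.

Restricting from $\mathbb E$ to $\mathcal R$ cannot increase a corank. Hence $c'_{k+1}+\dots+c'_q$ is bounded by (5), and (S1) gives

$$\deg\mathcal G\le\deg\mathcal K-\deg\mathcal R+2\sum_{i\le q}d_i\mu_i. \tag{8}$$

Combining (6), (7) and (8) proves the lemma. ∎

We next bound $-\deg\mathcal K$ from below. Fix an integer $1\le P'<P$ and put

$$\eta=1-P'/P,\qquad L'=\binom{N+P'}{N}.$$

Choose a linear form $z\in W^*$ such that $z(\ell_j)\ne0$ at every pole of every unit $p_j$, with $\ell_j$ normalized locally as in Part A. These are finitely many nonempty open conditions. Let $U\subset V^*$ be the $L'$-dimensional space of forms divisible by $z^{P-P'}$.

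Let $\sigma_i$ be the dimension of the space of $\varphi\in U\otimes\overline F$ that satisfy $\varphi=\varphi(G_1+\dots+G_i)$ and vanish at $\ell_j$ for every unit in the first $i$ groups. Then

$$\sigma_0=0,\qquad \sigma_Q\ge L'-r. \tag{9}$$

We also abbreviate

$$X_q=\sum_{i\le q}\Big(3d_i+\frac{n\delta_i}{P}\Big)\mu_i.$$

**Lemma 4.** Suppose that all units of the first $q$ groups are defined on $B$. Let $\gamma(B)$ be the degree of the ramification divisor of $B\to\mathbb P^1$. There are integers $0\le\rho_i\le N\delta_i$ such that

$$\sum_{i\le q}(\sigma_i-\sigma_{i-1})\mu_i\le\sum_{i\le q}\rho_i\mu_i,\qquad
\eta\sum_{i\le q}\rho_im_i\le X_q+\gamma(B).$$

*Proof.* Let $\mathbb E_i$ be the direct sum of the spaces $\mathbb E(p_j)$ over group $i$, with the bundles of Lemma 2. Let $A_iv_\nu=(\partial_\nu p_j)_j$, and let $E_i$ add the components. Conditions 1–3 hold by Lemma 2(a).

By Lemma 2(b), at a point over a finite value of $t$ the lattice $\mathcal T'_b$ is contained in the one generated by $\mathcal T_b$ and the single vector $(\partial_tp_j)_j$. The length of $\mathcal T'_b/\mathcal T_b$ is therefore at most $e-1$. Over $\infty$ it is zero. Hence $\tau\le\gamma(B)$, and Lemma 3 gives

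$$-\deg\mathcal K\le X_q+\gamma(B). \tag{10}$$

Put $\mathcal K'=\mathcal K\cap(U\otimes\mathcal O)$, which has rank $\sigma_q$. The quotient $\mathcal K/\mathcal K'$ embeds in a trivial bundle, so $\deg\mathcal K\le\deg\mathcal K'$.

Let $\varphi=z^{P-P'}\psi$ be a local section of $\mathcal K'$. Then $\psi$ is regular and $\psi(\ell_j)=0$. By (2),

$$P\langle\varphi,a_j\ell_j^{P-1}u\rangle=a_j\,z(\ell_j)^{P-P'}\,\nabla\psi(\ell_j)\cdot u. \tag{11}$$

The left side is regular, and $z(\ell_j)$ is invertible at the poles of $p_j$. Thus $\nabla\psi(\ell_j)$ vanishes on $D_j$. We obtain a map

$$\mathcal K'\longrightarrow\bigoplus_j H_j^{P'-1}(-D_j)\otimes W^*,\qquad \varphi\mapsto(\nabla\psi(\ell_j))_j.$$

Each line bundle belonging to group $i$ has degree $(P'-1)h_j-m_i\le-\eta m_i$.

Suppose the components of $\varphi$ in the groups after $k$ vanish. Then (11) gives $\varphi E_i=0$ for $i>k$, and so $\varphi=\varphi(G_1+\dots+G_k)$. Such sections therefore form a subsheaf of rank at most $\sigma_k$. In particular, the map is injective.

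Filter $\mathcal K'$ by these subsheaves, and let $\rho_i$ be the rank of the $i$-th graded piece. Then

$$\rho_{k+1}+\dots+\rho_q\ge\sigma_q-\sigma_k,$$

and (S1) gives the first assertion. Euler's identity gives $\nabla\psi(\ell_j)\cdot\ell_j=0$, so $\rho_i\le N\delta_i$. Finally,

$$\deg\mathcal K\le\deg\mathcal K'\le-\eta\sum_{i\le q}\rho_im_i.$$

Together with (10), this gives the second assertion. ∎

### C. Proof of Theorem 1

Let each group consist of one unit. Order the units by increasing pole degree, and take $\mu_i=m_i$. Let $F_i$ be generated over $F$ by the coefficients of the first $i$ units, and let $B_i$ be its curve. Put $s_i=[F_i:F_{i-1}]$. Since $\prod s_i=s$, we have $\sum(s_i-1)\le s-1$.

We claim that

$$\gamma(B_q)\le2\sum_{i\le q}(s_i-1)m_i. \tag{12}$$

If $s_i=1$, step $i$ adds no ramification. Otherwise a general linear combination $\zeta$ of the coefficients of $p_i$ generates $F_i$ over $F_{i-1}$. Its degree $M=[F_i:\mathbb C(\zeta)]$ is at most $m_i[F_i:F]$. Castelnuovo's inequality [13, Theorem 3.11.3] bounds the genus $g_i$ of $B_i$ by

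$$g_i\le s_ig_{i-1}+(s_i-1)(M-1).$$

By the Riemann–Hurwitz formula, $B_i\to B_{i-1}$ has at most $2(s_i-1)M$ ramification points, counted with multiplicity. Dividing by $[F_i:F]$ and adding over the tower proves (12).

Lemma 4 on $B_q$ now gives, for every $q$,

$$\sum_{i\le q}\Big[\eta(\sigma_i-\sigma_{i-1})-3d_i-\frac nP-2(s_i-1)\Big]m_i\le0.$$

By (S2), (4) and (9),

$$\eta(L'-r)\le3(nr-L)+\frac{nr}P+2(s-1). \tag{13}$$

Choose $P'=P-\lfloor P/(2N)\rfloor$. For $N\ge2$ and $P\ge100N$ we have

$$\frac{0.49}N\le\eta\le\frac1{2N},\qquad
\frac{L'}L=\prod_{k=1}^N\frac{P'+k}{P+k}\ge\Big(1-\frac1{2N}\Big)^N\ge\frac9{16}. \tag{14}$$

Suppose that $nr\le(1+\frac1{40N})L$. Then $nr\le\frac{81}{80}L$ and $r\le0.3375L$, so the left side of (13) is at least

$$0.49\times0.225\,L/N=0.11025\,L/N.$$

The right side is at most

$$(0.075+0.010125+0.025)\,L/N=0.110125\,L/N.$$

This contradiction proves Theorem 1. ∎

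## IV. Mapping Using Symmetric Rules

A symmetric decomposition can have very large degree, so (12) is no longer useful. We bound its ramification by a second application of Lemma 3, this time on $\mathbb P^1$.

*Proof of Theorem 2.* The list of units is a union of Galois orbits, which we take as the groups. Choose a unit $p$ in group $i$. Its coefficients generate an extension $F_i/F$ of degree $\delta_i$, with curve $\pi:C_i\to\mathbb P^1$. Let $m_i$ and $h_i$ be the degrees attached to $p$, and put $\gamma_i=\gamma(C_i)$. Order the groups by increasing

$$\mu_i=m_i+\gamma_i,$$

and write $Y_q=\sum_{i\le q}\delta_i\gamma_i$. The first $q$ curves together have at most $Y_q$ branch points in $\mathbb P^1$.

We need two standard facts about direct images, stated here with our normalized degrees. First, if $\mathcal M$ is a bundle of rank $\rho$ on $C_i$, then the Riemann–Roch and Riemann–Hurwitz formulas give

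$$\deg\pi_*\mathcal M=\delta_i(\deg\mathcal M-\rho\gamma_i/2). \tag{15}$$

Second, if $\mathcal M$ is a line bundle, then $\pi_*\mathcal M$ is a sum of line bundles $\mathcal O(k)$ with

$$\deg\mathcal M-\gamma_i\le k\le\deg\mathcal M. \tag{16}$$

The upper bound holds because a nonzero map $\mathcal O(k)\to\pi_*\mathcal M$ gives a nonzero map $\pi^*\mathcal O(k)\to\mathcal M$. The lower bound follows by applying the upper bound to the dual, $(\pi_*\mathcal M)^*=\pi_*(\mathcal M^{-1}(\mathrm{Ram}))$.

Now apply Lemma 3 on $\mathbb P^1$. Take $\mathbb E_i=\mathbb E(p)$, regarded as an $F$-vector space of dimension $n\delta_i$. Let $A_iv_\nu=\partial_\nu p$, and let $E_i$ be the trace from $F_i$ to $F$. Then $G_i=E_iA_i$. For $\mathcal S_i,\mathcal T_i,\mathcal R_i$ take the direct images of the bundles of Lemma 2.

Condition 1 holds because traces of integral elements are integral. Conditions 2 and 3 follow from Lemma 2(a) and (16). By (15),

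$$\deg(\mathcal T_i/\mathcal R_i)=\delta_i(nh_i-N\gamma_i/2).$$

At a finite point $c\in\mathbb P^1$, let $\vartheta\in\mathbb E$ be the vector whose components are the derivatives $\partial_tp$ of the chosen units. The scalar $\partial_\nu c$ in Lemma 2(b) is the same at all points over $c$. Hence

$$\mathcal T'_c\subset\mathcal T_c+\mathcal O_c\vartheta,\qquad (t-c)\vartheta\in\mathcal T_c.$$

If $c$ is not a branch point, then $\vartheta\in\mathcal T_c$. At $\infty$ we have $\mathcal T'=\mathcal T$. Therefore $\tau\le Y_q$, and Lemma 3 gives $0\le X_q-\frac N2Y_q+Y_q$. Since $N\ge3$, this says

$$Y_q\le\frac{2X_q}{N-2}. \tag{17}$$

Next let $B$ be the curve of the field generated by all units in the first $q$ groups. It is branched only where one of $C_1,\dots,C_q$ is branched. Each branch point contributes less than one to $\gamma(B)$, so $\gamma(B)\le Y_q$. Lemma 4 and the bound $\rho_i\le N\delta_i$ give

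$$\eta\sum_{i\le q}(\sigma_i-\sigma_{i-1})\mu_i
\le\eta\sum_{i\le q}\rho_i(m_i+\gamma_i)
\le X_q+(1+\eta N)Y_q.$$

By (17), the right side is at most $\frac{N(1+2\eta)}{N-2}X_q$. This holds for every $q$, so (S2), (4) and (9) yield

$$\eta(L'-r)\le\frac{N(1+2\eta)}{N-2}\Big(3(nr-L)+\frac{nr}P\Big). \tag{18}$$

Choose $P'$ as in (14). The factor on the right of (18) is then at most $(N+1)/(N-2)\le4$.

Suppose that $nr\le(1+\frac1{120N})L$. Then $nr\le\frac{361}{360}L$ and $r\le0.2507L$. The left side of (18) is at least

$$0.49\times0.3118\,L/N>0.152\,L/N.$$

The right side is at most

$$4(0.025+0.0101)\,L/N<0.141\,L/N.$$

This contradiction proves Theorem 2. ∎

## V. Examples

**The cubic mapping.** The first two weight equations of [1] give

$$w_{13}/w_{11}=k_{133}/k_{113},\qquad w_{11}^3=k_{113}^2/(3k_{133}).$$

The cube root only rescales the unit, whose cubic term is rational in the coefficients. Rational rules in our sense thus allow formulas of this kind. The degree $P=3$ itself lies outside our theorems.

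**One input.** For $N=1$ and odd $P$, Sylvester's method [11] is a symmetric rule with $N_w=L$. Theorem 2 therefore needs a restriction on $N$. In the proof, this restriction enters through (17).

**Pencils.** For $P\ge5$, we can decompose $f_0$ and $f_1$ separately by Lemma 1. With Theorem 1, this shows that for $N\ge2$ and $P\ge100N$ the Waring rank $R$ of a very general pencil over $\mathbb C(t)$ satisfies

$$\Big(1+\frac1{40N}\Big)\frac L{N+1}<R\le2\Big\lceil\frac L{N+1}\Big\rceil.$$

Over the algebraic closure of $\mathbb C(t)$, the rank of the same polynomial is $\lceil L/(N+1)\rceil$.

**Trainable activations.** Let each unit have its own polynomial activation of degree at most $P$, as in [1]. The terms of degree $P$ then decompose a form in $N$ variables, which is equivalent to a polynomial with $N-1$ inputs. For $N\ge3$ and $P\ge100(N-1)$, rational formulas for such a network therefore need

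$$N_h>\Big(1+\frac1{40(N-1)}\Big)\frac1N\binom{N+P-1}{P}.$$

**Cubature.** A cubature formula of degree $P$, with nodes $\mathbf u_j$ and weights $a_j$, gives the identity

$$\int(1+\mathbf u^T\mathbf x)^P\,d\lambda(\mathbf u)=\sum_ja_j(1+\mathbf u_j^T\mathbf x)^P.$$

Up to fixed nonzero factors, the coefficients on the left are the moments of $\lambda$. In one dimension, Gaussian quadrature determines the unordered weighted nodes from the moments and meets the parameter count. For $N\ge3$ and $P\ge100N$, Theorem 2 shows that every such single-valued algebraic rule for general moments exceeds that count by a factor greater than $1+\frac1{120N}$.

## VI. Conclusions

For a monomial perceptron with $N\ge2$ inputs and degree $P\ge100N$, efficient weights exist but cannot be given by exact rational formulas. For $N\ge3$, they cannot be given by any algebraic rule that singles out one unordered set of units. For fixed $N$, the loss is a fixed fraction of the weights however large the degree becomes, and it already occurs along one very general line of training targets.

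The constants are small, and we do not claim that they are sharp. The best rational rule lies somewhere between our bound and the $L$ units obtained by fixing the hidden layer and solving for the output weights. Our theorems do not cover low degrees, symmetric rules with two inputs, or general formulas in radicals.
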